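# The Lawson Algorithm on an Interval and Other Compact Sets

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Background

The main purpose of this paper is to prove convergence of the Lawson algorithm, and of its $L_p$ extension by Rice and Usow [11], when the approximation is not confined to a finite point set. A second purpose is to obtain rates of convergence for analytic functions on an interval. The algorithm is not damped or regularized.

Let $X$ be a compact metric space and $\mu$ a finite Borel measure on $X$. Integrals are taken over $X$ with respect to $\mu$ unless otherwise indicated. Let $f,\phi_1,\dots,\phi_n$ be continuous, with the $\phi_j$ linearly independent, and let $V$ be the space of functions $L(A,x)=\sum a_j\phi_j(x)$. Fix $2<p\le\infty$ and put
$$q=\frac p{p-1},\qquad r=\frac p{p-2},\qquad \theta=\frac{p-2}{p-1}.$$
All three numbers are $1$ when $p=\infty$.

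**The Lawson Algorithm.** Choose a bounded Borel function $w_1\ge0$ with $\int w_1^r=1$, and repeat the following steps.

a. *Let $L(A_k,x)$ minimize $\int w_k|f-L(A,x)|^2$. Set $e_k=f-L(A_k,x)$ and $\sigma_k=[\int w_k|e_k|^2]^{1/2}$.*

b. *Set $w_{k+1}=(w_k|e_k|/m_k)^\theta$, where $m_k=[\int (w_k|e_k|)^q]^{1/q}$.*

For counting measure on a finite set, these are the algorithms of [10] and [11], with the weights scaled so that $\int w_k^r=1$. The scaling does not affect the approximations, and $\sigma_k$ is the quantity denoted by $\sigma^k$ in [11]. The classical result is the following.

**THEOREM 1 (LAWSON for $p=\infty$; RICE AND USOW for $p<\infty$).** *Let $X$ be finite, $\{\phi_j\}$ a real Tchebycheff set, $w_1>0$ and $\sigma_1>0$. Then $L(A_k,x)$ converges to the best $L_p$ approximation to $f$ on some subset of $X$, and $\sigma_k$ increases to its error on that subset.*

The proof in [11] depends on $X$ having only finitely many subsets. Rice and Usow ask whether Lawson's convergence and restart theorems hold on $[0,1]$.

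Most later work also concerns finite sets. For $p=\infty$, Cline [4] proved linear convergence, Ellacott and Williams [5] treated complex functions, and Zhang and Han [14] studied other exponents in step b. For $p<\infty$, Kahng [9] proposed accelerations. The functions $w_ke_k$ are, up to scale, the iterates of reweighted least squares for the dual $L_q$ problem. On finite sets that method has the local convergence factor $2-q=\theta$; see Wolfe [13]. Balci, Diening and Storn [2] and Storn [12] analyze this dual iteration after regularizing the weights, and obtain linear convergence for the regularized problem. Other modified reweighting methods have complexity bounds [1], [6].

Cline's thesis [3] is reported to carry the algorithm for $p=\infty$ over to compact spaces. We have not been able to consult it, and we claim no priority over it for the bare statement of convergence in that case.

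To describe our results, let $\|g\|$ be the uniform norm on $X$ and $Z(g)$ the zero set of $g$. Let $\|g\|_{p,S}$ be the $L_p(\mu)$ norm on $S$, or the supremum on $S$ if $p=\infty$; it is $0$ if $S$ is empty. Put
$$E_p(S)=\inf_A\|f-L(A,x)\|_{p,S},\qquad \delta=\sup_{0\ne v\in V}E_p(Z(v)).$$
Our standing assumption is
$$\sigma_1>\delta. \tag{1}$$
For a Tchebycheff set, $f$ can be interpolated on every $Z(v)$. Thus $\delta=0$, and (1) is just the assumption of Theorem 1. We also have $\delta=0$ if $p<\infty$ and the sets $Z(v)$ have measure zero, as they do for polynomials in several variables with Lebesgue measure.

We prove the following.

1. Under (1), Theorem 1 holds on every compact metric space, with an explicit subset (Theorem 2). The functions may be complex or vector-valued if $p<\infty$, and are real if $p=\infty$. On $[0,1]$, with $w_1>0$, the subset is the whole interval (up to a null set if $p<\infty$) unless $f$ agrees with a member of $V$ on a set of positive measure.

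2. For $p=\infty$, a real analytic $f\notin V$, a real analytic Tchebycheff set on $[0,1]$ and a positive continuous $w_1$, we have $1-\sigma_k/E_\infty([0,1])\sim d/k$ with an explicit $d>0$ (Theorem 3). So the linear convergence known for finite sets is lost on the interval.

3. For $p<\infty$, real analytic data on $[0,1]$ with $f\notin V$, and $\log w_1\in L_2$, the approximations converge uniformly with error $O(\theta^{2k})$ (Theorem 4). This is the square of the factor found in [13] for the reweighted iterates.

An example in Section 4 shows that the finite termination in Lawson's restart theorem can fail on an interval. Thus the question of Rice and Usow has a positive answer for convergence and a negative one for restarts.

## 2. The Lawson Algorithm on a Compact Set

In this section the functions may take values in $\mathbb R^N$, and a product of two such functions means their scalar product. The coefficients are real. Complex approximation is included by using both $\phi_j$ and $i\phi_j$.

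We assume (1) throughout. The letter $C$ denotes constants independent of $k$. Step a gives
$$\int w_ke_ku=0\qquad(u\in V). \tag{2}$$

Four lemmas precede the convergence theorem. Put $\tau_k=\sigma_k^2/m_k$ and
$$t_{k+1}=\frac{w_ke_k}{m_kw_{k+1}}\quad\text{where }w_{k+1}>0,\qquad t_{k+1}=0\quad\text{elsewhere}.$$
The first lemma is a quantitative form of the monotonicity proved in [10] and [11].

**LEMMA 1.** *The algorithm is defined for all $k$, and*
$$0<m_k\le\sigma_k\le\tau_k\le m_{k+1}\le E_p(X).$$
*For $k\ge2$ and $u\in V$,*
$$\int w_kt_ku=0,\qquad \int w_k|e_k-\tau_{k-1}t_k|^2\le\sigma_k^2-\sigma_{k-1}^2. \tag{3}$$

*Proof.* Suppose $\sigma_k>0$. Then $m_k>0$, so $w_{k+1}$ is defined, and $\int w_{k+1}^r=1$ because $\theta r=q$. Since $1/q=1/2+1/(2r)$ and $1/r+2/p=1$, Hölder's inequality gives
$$m_k\le\sigma_k\le E_p(X).$$
In particular $\sigma_k\le\tau_k$.

Where $w_{k+1}>0$ we have $|t_{k+1}|=w_{k+1}^{1/(p-2)}$, which means $1$ if $p=\infty$. Hence
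$$\int w_{k+1}|t_{k+1}|^2=1,\qquad \|t_{k+1}\|_{p,X}=1.$$
Also $w_{k+1}t_{k+1}=w_ke_k/m_k$. As $e_{k+1}-e_k\in V$, (2) gives
$$\int w_{k+1}t_{k+1}u=0,\qquad \int w_{k+1}t_{k+1}e_{k+1}=\tau_k .$$
Hölder's inequality applied to the last integral gives $\tau_k\le m_{k+1}$. Thus $\sigma_{k+1}>0$ and the induction continues. Finally, expanding the square,
$$\int w_{k+1}|e_{k+1}-\tau_kt_{k+1}|^2=\sigma_{k+1}^2-\tau_k^2\le\sigma_{k+1}^2-\sigma_k^2.\qquad\blacksquare$$

We write $\sigma^*$ for the common limit of $m_k$, $\sigma_k$ and $\tau_k$.

**LEMMA 2.** *There is a $c_0>0$ such that*
$$\int w_k|u|^2\ge c_0\|u\|^2\qquad(u\in V,\ k\ge1). \tag{4}$$
*Consequently each $A_k$ is unique and $\|e_k\|\le C$.*

*Proof.* The integrals $\int w_k$ are bounded, by Hölder's inequality. If (4) fails, compactness of the unit sphere of $V$ yields $v\ne0$ and indices $k_j$ with $\int w_{k_j}|v|^2\to0$.

By (1) there is a $g\in f+V$ with $\|g\|_{p,Z(v)}<\sigma_1$. For small $\epsilon>0$, the set $U=\{|v|\le\epsilon\}$ also satisfies $\|g\|_{p,U}<\sigma_1$. This follows from dominated convergence if $p<\infty$, and from compactness if $p=\infty$. But then
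$$\sigma_1^2\le\sigma_{k_j}^2\le\int w_{k_j}|g|^2\le\|g\|_{p,U}^2+\epsilon^{-2}\|g\|^2\int w_{k_j}|v|^2,$$
which is impossible for large $j$. This proves (4). The bound on $e_k$ follows from (4) and $\int w_k|L(A_k,x)|^2\le\int w_k|f|^2$. ∎

The next lemma bounds a step by the gain in $\sigma^2$ itself. A bound by the square root of the gain would not be summable in general.

**LEMMA 3.** *If $p=\infty$ and the functions are real-valued, then for $k\ge2$*
$$\|e_{k+1}-e_k\|\le\frac{\sigma_k^2-\sigma_{k-1}^2}{c_0\sigma_1}. \tag{5}$$

*Proof.* The function $y|y|$ has derivative $2|y|$, whose Lipschitz constant is $2$. Expanding about $y=\tau t$, where $\tau>0$ and $t=\pm1$, we get
$$\bigl|\,y|y|-2\tau y+\tau^2t\,\bigr|\le(y-\tau t)^2 .$$
Now $t_k=\pm1$ wherever $w_k>0$. Take $\tau=\tau_{k-1}$ and $u=e_{k+1}-e_k\in V$. We use (2) at step $k+1$, then step b, and then (2) and the first part of (3) at step $k$:
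$$
\begin{aligned}
m_k\int w_{k+1}u^2&=-m_k\int w_{k+1}e_ku=-\int w_ke_k|e_k|u\\
&=-\int w_k\bigl(e_k|e_k|-2\tau e_k+\tau^2t_k\bigr)u\\
&\le\|u\|\int w_k(e_k-\tau t_k)^2 .
\end{aligned}
$$
The last integral is at most $\sigma_k^2-\sigma_{k-1}^2$ by (3). The left side is at least $\sigma_1c_0\|u\|^2$ by Lemmas 1 and 2. ∎

For $p<\infty$ we argue differently. Put $z_k=w_k^{1/(p-2)}$ and $b_k=|e_k|/m_k$. Step b becomes
$$z_{k+1}=z_k^{\theta}\,b_k^{1-\theta}. \tag{6}$$
The $b_k$ are uniformly bounded, and hence so are the $z_k$.

**LEMMA 4.** *If $p<\infty$, the sequence $e_k$ converges uniformly.*

*Proof.* We first show that the steps tend to zero. For $k\ge2$ we have $|t_k|=z_k$, so (3) gives
$$\sum_{k\ge2}\int z_k^{p-2}\bigl(|e_k|-\tau_{k-1}z_k\bigr)^2<\infty .$$
The integrands therefore tend to zero almost everywhere. Since $\tau_{k-1}$ and $m_k$ both tend to $\sigma^*$,
$$\Delta_k:=\min\{z_k,\ |z_k-b_k|\}\to0\quad\text{a.e.} \tag{7}$$
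By (6), $z_{k+1}$ lies between $z_k$ and $b_k$, and $z_{k+1}\le Cz_k^\theta$. Thus $|z_{k+1}-z_k|\le C\Delta_k^\theta\to0$ a.e., and bounded convergence gives $\int|w_{k+1}-w_k|\to0$. With $u=e_{k+1}-e_k$, (2) and (4) give
$$c_0\|u\|^2\le\int w_{k+1}|u|^2=-\int(w_{k+1}-w_k)e_ku\le C\|u\|\int|w_{k+1}-w_k| .$$
Hence $\|e_{k+1}-e_k\|\to0$.

Suppose that $e_k$ is not a Cauchy sequence, and fix a sufficiently small $\epsilon>0$. Then for every $j$ there is a first index $k(j)>j$ with $\|e_{k(j)}-e_j\|>\epsilon$. Let $j\to\infty$ through a subsequence along which

- $e_j\to g$ and $e_{k(j)}\to h$ uniformly;
- $w_j\to w$ and $w_{k(j)}\to w'$ weakly in $L_2(\mu)$.

Put $u=h-g\in V$. Since the steps tend to zero,
$$\|u\|=\epsilon,\qquad \max_{j\le i\le k(j)}\|e_i-g\|\le\epsilon+o(1).$$
From (2) and (4),
$$\int wgu=\int w'hu=0,\qquad \int w|u|^2\ge c_0\epsilon^2. \tag{8}$$

Let $G=\{|g|>2\epsilon\}$ and $\gamma=\epsilon/(3\sigma^*)$. Fix a point of $G$ at which (7) holds. For large $j$ and all $i$ with $j\le i\le k(j)$, we have at this point
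$$b_i\ge3\gamma,\qquad \Delta_i<\gamma,\qquad |z_{i+1}-z_i|<\gamma.$$
So for each such $i$, either $z_i=\Delta_i<\gamma$, or else $|z_i-b_i|=\Delta_i$ and $z_i>2\gamma$. One step cannot lead from either alternative to the other. The same alternative therefore holds at $i=j$ and at $i=k(j)$. In both cases
$$w_{k(j)}b_j^{p-2}-w_jb_{k(j)}^{p-2}\to0 .$$
By bounded convergence and the choice of the subsequence,
$$w'|g|^{p-2}=w|h|^{p-2}\quad\text{a.e. on }G. \tag{9}$$

Off $G$ we have $|g|,|h|\le3\epsilon$. Since $z_i\le b_i+\Delta_i$, it follows that $w,w'\le(3\epsilon/\sigma^*)^{p-2}$ a.e. off $G$. Hence $X\setminus G$ contributes at most $C\epsilon^p$ in absolute value to each integral in (8), with $C$ independent of $\epsilon$. Subtracting the first two integrals and using (9), we find
$$\int_G w|g|^{2-p}\bigl(|h|^{p-2}h-|g|^{p-2}g\bigr)(h-g)\le C\epsilon^p .$$
On the other hand,
$$
\begin{aligned}
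\bigl(|h|^{p-2}h-|g|^{p-2}g\bigr)(h-g)
&=\tfrac12\bigl(|h|^{p-2}+|g|^{p-2}\bigr)|u|^2+\tfrac12\bigl(|h|^{p-2}-|g|^{p-2}\bigr)\bigl(|h|^2-|g|^2\bigr)\\
&\ge\tfrac12|g|^{p-2}|u|^2 .
\end{aligned}
$$
Thus $\int w|u|^2\le C\epsilon^p$, and (8) gives $c_0\epsilon^2\le C\epsilon^p$. Since $p>2$, this is false for small $\epsilon$. ∎

We now define the subset on which the limit is best:
$$W=\{w_1>0\}\setminus\bigcup_kZ(e_k)\quad(p<\infty),\qquad W=\bigcap_k\operatorname{supp}(w_k\mu)\quad(p=\infty).$$

**THEOREM 2.** *Let $2<p\le\infty$ and assume (1). If $p=\infty$, assume that the functions are real-valued. Then $L(A_k,x)$ converges uniformly on $X$ to the unique best $L_p$ approximation $L(A^*,x)$ to $f$ on $W$, and $\sigma_k$ increases to $E_p(W)$.*

*If $p=\infty$, then moreover, for $k\ge1$,*
$$\|L(A_{k+1},x)-L(A^*,x)\|\le\sum_{j>k}\|e_{j+1}-e_j\|\le\frac{E_\infty(W)^2-\sigma_k^2}{c_0\sigma_1}. \tag{10}$$

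*Proof.* By Lemmas 3 and 4, $e_k$ converges uniformly to a function $e^*=f-L(A^*,x)$.

Let $p<\infty$. Off $W$, the weights vanish from some step on. At a point of $W$ where $e^*\ne0$, taking logarithms in (6) shows that $z_k\to|e^*|/\sigma^*$. At a point where $e^*=0$, the inequality $z_{k+1}\le\theta z_k+(1-\theta)b_k$ shows that $z_k\to0$. So $w_k$ converges boundedly to $(|e^*|/\sigma^*)^{p-2}$ on $W$, and to $0$ elsewhere. Passing to the limit in (2) and in $\int w_k^r=1$, we obtain
$$\int_W|e^*|^{p-2}e^*u=0\quad(u\in V),\qquad \|e^*\|_{p,W}=\sigma^* .$$
By convexity, the first relation says that $L(A^*,x)$ is a best approximation on $W$. The limit of (4) shows that no nonzero $u\in V$ vanishes a.e. on $W$. Uniqueness then follows from strict convexity.

Let $p=\infty$. Suppose that $|e^*(x)|>\sigma^*$ for some $x\in W$. Then there are a neighborhood $U$ of $x$, a number $\lambda>1$ and an index $K$ such that $|e_k|\ge\lambda m_k$ on $U$ for $k\ge K$. Hence
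$$1\ge\int_Uw_k\ge\lambda^{k-K}\int_Uw_K.$$
This is impossible, since the last integral is positive. Thus $|e^*|\le\sigma^*$ on $W$.

Let $\nu$ be a weak-star limit point of the probability measures $w_k\mu$. Their supports decrease, so $\nu$ is carried by $W$. The limits of (2) and (4) give, for $u\in V$,
$$\sup_W|e^*+u|^2\ge\int(e^*+u)^2\,d\nu=(\sigma^*)^2+\int u^2\,d\nu\ge(\sigma^*)^2+c_0\|u\|^2 .$$
So $L(A^*,x)$ is the unique best approximation on $W$, and $\sigma^*=E_\infty(W)$. Summing (5) gives (10). ∎

**COROLLARY.** *Suppose that $w_1>0$ a.e. In each of the following cases $L(A_k,x)$ converges to the best $L_p$ approximation on all of $X$, without restarts.*

(i) *$p<\infty$, and no nontrivial linear combination of $f,\phi_1,\dots,\phi_n$ vanishes on a set of positive measure.*

(ii) *$p=\infty$, $X=[0,1]$ with Lebesgue measure, $\{\phi_j\}$ is a real Tchebycheff set, and the real function $f$ agrees with no member of $V$ on a subinterval.*

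*Proof.* In both cases $\sigma_1>0=\delta$. In case (i), $X\setminus W$ is a countable union of null sets. In case (ii), each $Z(e_j)$ is closed and nowhere dense. So $w_k>0$ a.e. on a dense open set, and $W=[0,1]$. ∎

## 3. Rates of Convergence

The functions are now real-valued. We write
$$v_k=e_k-e^*\in V,\qquad \epsilon_k=\|v_k\|.$$
"Analytic on $[0,1]$" means analytic in a neighborhood of $[0,1]$, and the interval carries Lebesgue measure.

We begin with $p=\infty$. Let $f\notin V$ and the Tchebycheff set $\{\phi_j\}$ be analytic on $[0,1]$, and let $w_1$ be continuous and positive. The Corollary applies. Put $E=E_\infty([0,1])$.

By the alternation theorem $e^*$ is not constant. So $|e^*|=E$ at only finitely many points $x_1,\dots,x_l$. For each of them let

- $s_i=\operatorname{sgn}e^*(x_i)$;
- $\kappa_i$ be the order of the zero of $E-s_ie^*$ at $x_i$;
- $\beta_i$ be the sum over $k$ of the orders of vanishing of $e_k$ at $x_i$.

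The number $\beta_i$ is finite because $e_k(x_i)\to\pm E$. The polytope
$$\Omega=\Bigl\{\omega\in\mathbb R^l:\ \omega_i\ge0,\ \sum\omega_i=1,\ \sum\omega_is_iu(x_i)=0\ \text{ for all }u\in V\Bigr\}$$
is not empty, since it contains the masses of the measure $\nu$ in the proof of Theorem 2. Define
$$d_i=\frac{1+\beta_i}{\kappa_i},\qquad d=\min_{\omega\in\Omega}\sum\omega_id_i>0 .$$
If $\beta_i=0$, then $d_i=1/2$ at a nondegenerate interior extremum, and $d_i=1$ at an end point where $e^*$ has nonzero derivative.

**THEOREM 3.** *Let $p=\infty$, let $f\notin V$ and the Tchebycheff set $\{\phi_j\}$ be real analytic on $[0,1]$, and let $w_1$ be continuous and positive. Then*
$$\lim_{k\to\infty}k\Bigl(1-\frac{\sigma_k}{E}\Bigr)=d,\qquad \|L(A_k,x)-L(A^*,x)\|=O(1/k).$$

*Proof.* Scale $f$ so that $E=1$, and put $\ell_k=-\log m_k$. This sequence decreases to $0$, and (10) gives
$$\epsilon_{k+1}\le C\ell_k. \tag{11}$$
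Since $m_k\le\sigma_k\le m_{k+1}$, it suffices to prove that $k\ell_k\to d$.

Put $\psi=-\log|e^*|$. Choose disjoint closed intervals $U_i$, each a neighborhood of $x_i$ in $[0,1]$, on which $s_ie^*\ge3/4$ and $\psi\ge c|x-x_i|^{\kappa_i}$ for some $c>0$. Choose $K\ge2$ and $\rho<1$ so that, for $j\ge K$, we have $\epsilon_j\le1/4$, and $|e_j|\le\rho$ outside $\bigcup U_i$. With sums over $K\le j<k$, put
$$H_k=\sum\ell_j,\qquad R_k=\sum\epsilon_j,\qquad B_k=\sum v_j,\qquad Q_{ik}=\sum\log\bigl(1+s_iv_j(x_i)\bigr).$$

Since $V$ is finite-dimensional, $\log(1+v_j/e^*)$ has Lipschitz constant $O(\epsilon_j)$ on $U_i$. Repeated use of step b gives, on $U_i$,
$$w_k(x)=w_K(x)\exp\bigl\{H_k+Q_{ik}-(k-K)\psi(x)+O(R_k|x-x_i|)\bigr\}. \tag{12}$$
Here $w_K(x)$ is $|x-x_i|^{\beta_i}$ times a continuous function that is positive at $x_i$. Let $M_{ik}=\int_{U_i}w_k$.

*A preliminary bound.* Integrate (12) over the part of $U_i$ where $|x-x_i|\le1/k$. Since $M_{ik}\le1$ and $R_k\le k$, we get
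$$H_k+Q_{ik}\le C\log k.$$
For $\omega\in\Omega$ the linear terms in $\sum_i\omega_iQ_{ik}$ cancel, so this sum is at least $-C\sum\epsilon_j^2$. Hence
$$H_k\le C\log k+C\sum_{K\le j<k}\epsilon_j^2 .$$
By (11) and $\ell_j\to0$, the last term is at most a constant plus $H_k/2$. Thus $H_k=O(\log k)$, and by monotonicity $\ell_k=O(k^{-1}\log k)$. It follows that
$$\sum_{j\ge K}\epsilon_j^2<\infty,\qquad \|B_k\|\le R_k=O(\log k).$$
In particular $Q_{ik}-s_iB_k(x_i)$ converges as $k\to\infty$.

*The masses.* We apply Laplace's method to (12), substituting $x-x_i=k^{-1/\kappa_i}y$. The error term in the exponent becomes $o(1)|y|$. Since $\kappa_i\ge1$, dominated convergence applies. We obtain constants $\gamma_i$ such that
$$\log M_{ik}=H_k+s_iB_k(x_i)-d_i\log k+\gamma_i+o(1), \tag{13}$$
and also
$$\int_{U_i}|x-x_i|\,w_k=O(k^{-1/\kappa_i}).$$
Outside $\bigcup U_i$ we have $w_k\le C\rho^ke^{H_k}$, which is exponentially small. For $k>K$ we have $t_k=s_i$ a.e. on $U_i$. So, with $\xi=\min_i1/\kappa_i$, the first part of (3) gives
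$$\sum_iM_{ik}=1+O(k^{-\xi}),\qquad \sum_iM_{ik}s_i\phi_j(x_i)=O(k^{-\xi})\quad(1\le j\le n).$$
Hoffman's theorem [8] states that the distance from a point to the solution set of a fixed consistent system of linear inequalities is at most a constant times the largest violation. Hence there are $\omega^k\in\Omega$ with $\omega_i^k-M_{ik}=O(k^{-\xi})$.

*The limit.* With $0\log0=0$, put
$$F_k(\omega)=\sum\omega_i\,(d_i\log k-\gamma_i+\log\omega_i).$$
Multiply (13) by $\omega_i$ and sum. The term $B_k\in V$ drops out, and uniformly for $\omega\in\Omega$,
$$F_k(\omega)=H_k+\sum\omega_i\log(\omega_i/M_{ik})+o(1).$$
The sum on the right is nonnegative by Jensen's inequality, because $\sum_iM_{ik}\le1$. For $\omega=\omega^k$ it tends to zero, because $y\log y$ is uniformly continuous on $[0,1]$ and $\log M_{ik}=O(\log k)$ by (13). Therefore
$$H_k=\min_\Omega F_k+o(1).$$
By the definition of $d$, the sequence $\min_\Omega F_k-d\log k$ is nondecreasing and bounded above. So $H_k-d\log k$ converges.

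For $\lambda>1$, both $H_{\lceil\lambda k\rceil}-H_k$ and $H_k-H_{\lfloor k/\lambda\rfloor}$ therefore tend to $d\log\lambda$. As $\ell_k$ is monotone,
$$\frac{d\log\lambda}{\lambda-1}\le\liminf k\ell_k\le\limsup k\ell_k\le\frac{d\log\lambda}{1-1/\lambda}.$$
Let $\lambda$ decrease to $1$. ∎

As an illustration, approximate $f(x)=x$ by constants with $w_1=1$. Then $w_k$ is proportional to $|x-\frac12|^{k-1}$, and $\sigma_k^2=E^2k/(k+2)$. This agrees with the value $d=1$.

For finite $p$ the convergence remains geometric on the interval, although the limiting weight vanishes at the zeros of $e^*$.

**THEOREM 4.** *Let $2<p<\infty$, let the functions be real-valued, and assume (1). Suppose that $\mu(X\setminus W)=0$ and that, with $Y=\{e^*\ne0\}$,*
$$\int_Y\log^2w_1<\infty,\qquad \sup_k\int_Y\log^2|e_k|<\infty. \tag{14}$$
*Then*
$$\|L(A_k,x)-L(A^*,x)\|=O(\theta^{2k}).$$
*All these hypotheses hold if $X=[0,1]$, the functions $f\notin V$ and $\phi_j$ are analytic on $[0,1]$, and $\log w_1\in L_2$.*

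*Proof.* Put $b=|e^*|$, $s=\operatorname{sgn}e^*$ and $s^k=\operatorname{sgn}e_k$. By Fatou's lemma, $\int_Y\log^2b<\infty$. Define $y_1=z_1$ and $y_{k+1}=y_k^\theta|e_k|^{1-\theta}$, so that
$$y_{k+1}=y_1^{\theta^k}\prod_{j=1}^k|e_j|^{(1-\theta)\theta^{k-j}}. \tag{15}$$
The exponents in (15) sum to $1$. By (6), $y_k=\lambda_kz_k$ with positive constants $\lambda_k\to\sigma^*$.

Fix $k$, and write $y=y_{k+1}$ and $u=v_{k+1}$. By (2), (3) and Theorem 2,
$$\int y^{p-2}e_{k+1}u=\int y^{p-1}s^ku=\int b^{p-1}su=0 .$$
Combining these relations gives
$$(p-1)\int y^{p-2}u^2=\int\bigl[sD(y,b)+(p-2)y^{p-1}(s^k-s)\bigr]u, \tag{16}$$
where
$$D(y,b)=(p-2)y^{p-1}-(p-1)y^{p-2}b+b^{p-1}.$$
The function $D$ is homogeneous and has a double zero at $y=b$. Hence, for $y,b>0$,
$$|D(y,b)|\le C\max(y,b)^{p-1}\log^2(y/b).$$

Let $\alpha=\min\{1,(p-1)/2\}$, so that $\alpha>1/2$. Put
$$S_k=\theta^k+\sum_{j=1}^k\theta^{k-j}\epsilon_j^\alpha,\qquad \eta=S_k^{1/\alpha}.$$
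By Theorem 2, $S_k\to0$. For $j\le k$, the definition of $S_k$ gives
$$|e_j|\le(b+\eta)\,\theta^{-(k-j)/\alpha},\qquad y_1\le C(b+\eta)\,\theta^{-k/\alpha}.$$
Since $\sum_i i\theta^i<\infty$, (15) shows that $y\le C(b+\eta)$.

Where $s^k\ne s$ we have $b\le\epsilon_k\le\eta$, and so $y^{p-1}\le C\eta^{p-1}\le CS_k^2$ there. Thus (4) and (16) yield
$$\epsilon_{k+1}\le C\,N\bigl(\log(y/b)\bigr)^2+CS_k^2,\qquad\text{where }N(g)^2=\int_Y(b+\eta)^{p-1}g^2 . \tag{17}$$

To estimate $N$, fix $j\le k$ and put $\zeta=\max(\epsilon_j,\eta)$, which is bounded. Where $b\ge2\zeta$ we have $|\log(|e_j|/b)|\le2\zeta/b$, and so
$$(b+\eta)^{p-1}\log^2(|e_j|/b)\le Cb^{p-3}\zeta^2\le C\zeta^{2\alpha}.$$
By (14), the part of $Y$ where $b<2\zeta$ contributes at most $C\zeta^{p-1}\le C\zeta^{2\alpha}$ to the integral. Therefore
$$N\bigl(\log(|e_j|/b)\bigr)\le C(\epsilon_j^\alpha+S_k).$$
Also $N(\log(y_1/b))\le C$. From (15) and Minkowski's inequality, $N(\log(y/b))\le CS_k$.

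Now (17) reads $\epsilon_{k+1}\le CS_k^2$, and hence
$$S_{k+1}=\theta S_k+\epsilon_{k+1}^\alpha\le\theta S_k\bigl(1+CS_k^{2\alpha-1}\bigr).$$
Since $S_k\to0$ and $2\alpha>1$, the $S_k$ decay geometrically. The product $\prod(1+CS_k^{2\alpha-1})$ then converges. So $S_k=O(\theta^k)$ and $\epsilon_k=O(\theta^{2k})$.

It remains to check the analytic case. Part (i) of the Corollary applies, so (1) holds and $W$ has full measure. Each $\log|e_k|$ is in $L_2$. The coefficients $A_k$ converge, so $e_k\to e^*$ uniformly on a closed complex rectangle that contains $[0,1]$ in its interior. We choose the rectangle so that $e^*$ has no zeros on its boundary.

By Hurwitz's theorem, for large $k$ we have $e_k=P_kg_k$, where $P_k$ is a monic polynomial of fixed degree and $g_k$ has no zeros in the rectangle. The zeros of $P_k$ tend to those of $e^*$. So $|g_k|$ is bounded above and away from zero on the boundary, uniformly in $k$. By the maximum principle the same is true inside. Finally, $\int_0^1\log^2|x-a|\,dx$ is bounded for bounded complex $a$. This proves (14). ∎

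## 4. Remarks

A. The set $W$ in Theorem 2 cannot always be replaced by $X$, and on an interval Lawson's restarts need not terminate. His rule [11, Theorem 4] mixes the limiting weight with a small mass at any point $z$ where $|e^*(z)|>\sigma^*$, and then runs the algorithm again.

Take $p=\infty$, $X=[-1,T]$, $V=\operatorname{span}\{1,x\}$ and $w_1$ constant. Let $f=P_2-P_3$ on $[-1,1]$, where $P_2,P_3$ are the Legendre polynomials, and let $f=0$ on $[1,T]$. Then $f$ is continuous and $L(A_1,x)=0$, so $W=[-1,1]$.

The function $f$ attains its maximum only at $-1$, and its minimum only at $(1-\sqrt6)/5$. By the alternation theorem, neither the best line on $W$ nor the best line on $X$ is constant. For large $T$, the error of the first line at $T$ therefore exceeds $E_\infty(W)$. By uniqueness of that line, $E_\infty(W)<E_\infty(X)$.

Every limit point of the weights is carried by a finite subset of $W$. The error of the best line on $X$ has a finite set $\Lambda$ of extremal points. The admissible points $z$ form a nonempty open set whenever $\sigma^*<E_\infty(X)$, so at each restart we may choose $z\notin\Lambda$.

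Every later weight is then carried by a finite set $F$ with $F\cap\Lambda\subset W$. If $E_\infty(F)=E_\infty(X)$, the alternation theorem would give $E_\infty(F\cap\Lambda)=E_\infty(X)$, which is false. Thus $\sigma^*<E_\infty(X)$ after every run, and the rule always calls for another restart.

B. It is enough that $\sigma_k>\delta$ at some step, since that step may be taken as the first. For uniform approximation in several variables this condition can fail at every step, and Theorem 2 then does not apply.

C. Lemma 3 uses an inequality for real numbers in an essential way. We have not proved convergence for complex functions on infinite sets when $p=\infty$. Nor do we claim that the factor $\theta^2$ in Theorem 4 is attained for all data. Background on the alternation theorem and on uniqueness for Tchebycheff sets may be found in [7].
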